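\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\inertia}{inertia}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\IQP}{\textsc{Inertia-QP}}

\title{The inertia test for quadratic minmax optimization:\\ existence of solutions and completeness for the Frege search class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton and interior-point methods for nonconvex-nonconcave minmax optimization recognize local minmax points through the inertia of a Hessian matrix. Their guarantees are local, and we determine what kind of argument a global guarantee would require. For a quadratic objective on a box, we ask for a Karush--Kuhn--Tucker point at which the Hessian of the free variables has the inertia expected of a local minmax. Such a point always exists. We prove that finding one is complete for FREGE, the class of total search problems associated with the Frege proof system, which contains PLS, PPAD, PPA and PPP. Hardness holds with a single minimizing variable, on instances whose solutions are exactly the local minmax points and all satisfy the second order sufficient conditions. Consequently, neither a merit function nor a path-following argument can give global convergence, unless these classes collapse. The input of the problem is just a matrix and a vector. To our knowledge, it is the first complete problem for FREGE whose input contains no circuit or program.
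\end{abstract}

\section{Introduction}

A minmax problem asks for the decision that performs best against the worst response of an opponent. Such problems arise in robust predictive control, pursuit-evasion games and adversarial training. When the objective is neither convex in the decision nor concave in the response, the usual goal is a local minmax in the sense of \cite{JNJ,DZ}.

Chinchilla, Yang and Hespanha \cite{CYH} designed Newton and interior-point methods for this goal. These methods compare the inertia of the Hessian with the inertia it would have at a local minmax, and shift its diagonal accordingly. Suitable shifts make the nondegenerate local minmax points stable and the other nondegenerate equilibrium points unstable. The main question left open in \cite{CYH} is how to obtain non-local convergence, for which the authors suggest an Armijo rule, a merit function or a filter.

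Two issues stand in the way. The first is that a local minmax need not exist. However, an equilibrium point with the correct inertia always does, so a method guided by inertia always has a target. The second is that a proof of global convergence is also a proof that the target exists, and each style of proof has a limited reach. A decreasing merit function places a problem in the class PLS, a path that can be followed to its end places it in PPAD or PPA, and a pigeonhole argument places it in PPP \cite{JPY,Pap}.

\textbf{The main result of this article} is that finding an equilibrium point with the correct inertia is complete for a class, called FREGE below, that contains all four of these. This is already true for quadratic objectives on a box. The hard instances have one minimizing variable, and in them the inertia test is conclusive: the points that pass it are exactly the local minmax points. A merit function for these instances would therefore turn every parity argument and every pigeonhole argument into local search.

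We state the result in Section \ref{sc:qp}. Section \ref{sc:upper} proves existence and the upper bound, first for smooth unconstrained problems with any numbers of minimizing and maximizing variables, and then for quadratic programs. Section \ref{sc:lower} constructs the hard instances. Our results concern the worst case, and the hard instances use coefficients of very different magnitudes. They do not contradict the good practical behavior reported in \cite{CYH}.

\paragraph{Notation:} The transpose of $v$ is $v'$, and $[a]_+=\max(a,0)$. A symmetric matrix $A$ has $n_+(A)$ positive, $n_-(A)$ negative and $n_0(A)$ zero eigenvalues, and $\inertia(A)$ is the triple of these numbers. Its principal submatrix on an index set $S$ is $A_S$. We write $z=(x,y)$ and $n=n_x+n_y$. Numbers are written in binary, and ``polynomial'' refers to the length of the instance. Every parameter that we choose ``large enough'' or ``small enough'' has polynomially many bits. The letter $K$ denotes a bound with polynomially many bits. It may change from line to line and does not depend on parameters chosen later.

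\subsection{Literature Review}

The first order theory is by now well understood. Computing a Karush--Kuhn--Tucker (KKT) point of a minmax problem is PPAD-complete with coupled constraints \cite{DSZ}. It remains PPAD-hard with product constraints \cite{BC}, and even for quadratic objectives \cite{BCCH,APSY}. This already makes a merit function unlikely, but it leaves room for path following, and a path-following method does reach first order points \cite{DGSZ}. Our result shows that the second order requirement removes this option too.

With a single player, Fearnley, Goldberg, Hollender and Savani \cite{FGHS} proved that finding a KKT point of a box-constrained quadratic program is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$. Kontogiannis, Panageas and Pollatos \cite{KPP} proved that finding an approximate second order point is PLS-complete, with hardness for quadratic objectives coming from \cite{SY}. Thus one opposing variable takes the second order problem from PLS to FREGE. Section \ref{sc:gadget} uses the technique of \cite{FGHS} for simulating gates by quadratic penalties with geometrically decreasing weights, and their observation that the KKT conditions then perform backpropagation. We need in addition to control the inertia at every KKT point.

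The existence of critical points with a prescribed Morse index is classical in nonlinear analysis. For the saddle geometry of Rabinowitz \cite{Rab} it is due to Lazer and Solimini \cite{LS}, and approximate versions are due to Fang and Ghoussoub \cite{FG}. Section \ref{sc:upper} follows the idea of their deformation arguments, in a finite form that gives a complexity bound.

The class FREGE comes from bounded arithmetic. Its known complete problems include local improvement principles \cite{KNT,BB14} and the search for an error in an exponentially long Frege proof of a contradiction \cite{BB17}. We use the description given by Thapen \cite{Tha}, which builds on the game of Pudl\'ak and Buss \cite{PB}. In all these problems the input is a circuit, a program or an oracle. Our hard instances also draw on Forman's discrete Morse theory \cite{For} and on the reasoning behind Newman's lemma \cite{New}.

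\section{Quadratic minmax optimization}\label{sc:qp}

\subsection{The inertia test}

Given a rational symmetric matrix $H$ and a rational vector $b$, consider
\begin{equation}\label{eq:qp}
\min_{x\in[0,1]^{n_x}}\ \max_{y\in[0,1]^{n_y}} f(x,y),\qquad f(z)=\tfrac12 z'Hz+b'z .
\end{equation}
Any other box can be rescaled to this one. A feasible point $(x^*,y^*)$ is a \emph{local minmax} \cite{JNJ} if there is a function $\omega(\delta)\to0$ such that, for all small $\delta>0$ and all feasible $(x,y)$ within distance $\delta$ of it,
\[
f(x^*,y)\le f(x^*,y^*)\le \max\{f(x,\tilde y):\tilde y\text{ feasible},\ \norm{\tilde y-y^*}\le\omega(\delta)\}.
\]
An \emph{equilibrium point} is a feasible point that satisfies the KKT conditions. This means that $\partial f/\partial x_i>0$ implies $x_i=0$, that $\partial f/\partial x_i<0$ implies $x_i=1$, and that the same holds for $y$ with the signs reversed. Every local minmax is an equilibrium point. A variable is \emph{free} if it is not at a bound, and \emph{strict complementarity} holds if the partial derivative of every other variable is nonzero.

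For a set $S$ of variables, let $S_x$ and $S_y$ be its minimizing and maximizing parts. Suppose that strict complementarity holds at an equilibrium point, and let $S$ be the set of free variables. After the active bounds are eliminated, the second order sufficient conditions for a local minmax \cite[Proposition 3]{CYH} read
\begin{equation}\label{eq:sosc}
\inertia(H_{S_y})=(0,|S_y|,0)\quad\text{and}\quad \inertia(H_S)=(|S_x|,|S_y|,0).
\end{equation}
It is not always possible to satisfy both conditions, as this variant of an example in \cite{JNJ} shows.

\begin{example}
Let $f(x,y)=y^2-4xy$ on $[-1,1]^2$. At an equilibrium point with $y>0$ we would have $x=1$, hence $\partial f/\partial y<0$, hence $y=-1$. The case $y<0$ is symmetric, so the origin is the only equilibrium point. It is not a local minmax, because $f(0,y)=y^2$. It does satisfy the second condition in \eqref{eq:sosc}.
\end{example}

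We will see that the second condition can always be satisfied, once it is adapted to degenerate points.

\begin{definition}[Inertia test]
Let $z$ be an equilibrium point, and let $S$ be a set that contains all the free variables and only variables whose partial derivative is zero. The pair $(z,S)$ \emph{passes the inertia test} if
\begin{equation}\label{eq:test}
n_+(H_S)\le|S_x|\quad\text{and}\quad n_-(H_S)\le|S_y| .
\end{equation}
The problem \IQP{} is to find such a pair, given $H$, $b$, $n_x$ and $n_y$.
\end{definition}

When $H_S$ is invertible, \eqref{eq:test} is the second condition in \eqref{eq:sosc}. A rational solution can be checked in polynomial time by symmetric Gaussian elimination.

\subsection{Total search problems}

We consider search problems in which every instance has a solution of polynomial length that can be checked in polynomial time. A \emph{reduction} maps instances forward and solutions backward in polynomial time.

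A \emph{recursion} is a polynomial time procedure that, given an instance, assigns a \emph{level} and a \emph{rule} to each string of a fixed polynomial length. Levels are nonnegative integers of polynomial magnitude. A rule is either a constant bit or a binary Boolean operation applied to two strings of lower level. A \emph{table} assigns a bit to each string, and a \emph{fault} of a table is a string whose bit does not follow its rule. Exactly one table has no fault.

\begin{definition}[The class FREGE]\label{def:frege}
A search problem is in FREGE if there are a recursion and a polynomial time algorithm, the \emph{Inspector}, with the following property. Given an instance and query access to an arbitrary table, the Inspector outputs either a solution or a fault.
\end{definition}

Thapen \cite{Tha} defines the class using the recursion that evaluates quantified Boolean formulas. He proves that it contains PLS, PPA and PPP, and hence PPAD, and that the Frege consistency problem is complete for it \cite[Sections 5 and 9]{Tha}. Allowing other recursions gives the same class: the theory $U^1_2$ proves by induction on the level that a table without faults exists, and the provably total search problems of $U^1_2$ reduce to Frege consistency \cite{BB17}. The proof of our main theorem uses only Definition \ref{def:frege}.

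\begin{theorem}[Existence and completeness for quadratic minmax]\label{th:main}
\IQP{} is complete for FREGE. More precisely:
\begin{enumerate}
\item[i)] Every instance has a rational solution of polynomial length, and \IQP{} is in FREGE.
\item[ii)] Every problem in FREGE reduces to \IQP{}. The instances produced have $n_x=1$, and strict complementarity holds at all their equilibrium points. For an equilibrium point of such an instance, passing the inertia test, satisfying \eqref{eq:sosc} and being a local minmax are equivalent.
\end{enumerate}
\end{theorem}

The first implication is that the problem is not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$, since it is total \cite{MP}. The second is that its difficulty comes neither from degenerate solutions nor from a lack of local minmax points, since the hard instances have local minmax points and all of them satisfy \eqref{eq:sosc}. The third concerns the question of \cite{CYH}. Consider algorithms whose state has polynomially many bits, and whose initial state, transitions and test for valid states are computable in polynomial time. The state may include multipliers, a barrier parameter and past iterates, and the number of iterations is not restricted.

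\begin{corollary}[Merit functions and path following]
Suppose that such an algorithm is applied to the instances of Theorem \ref{th:main} ii).
\begin{enumerate}
\item[i)] If every valid state either yields a local minmax or is followed by a valid state that decreases an integer merit function computable in polynomial time, then $\mathrm{FREGE}=\mathrm{PLS}$. In particular, PLS contains PPA and PPP.
\item[ii)] If the valid states form a graph of degree at most two, the initial state has degree one, and every other state of degree one yields a local minmax, then $\mathrm{FREGE}=\mathrm{PPA}$. In particular, PPA contains PLS and PPP.
\end{enumerate}
\end{corollary}

Each of these four inclusions fails relative to some oracle (see \cite[Section 2]{Tha}).

\begin{proof}
The hypotheses describe instances of the problems that define PLS and PPA, respectively. Compose them with the reduction of Theorem \ref{th:main} ii).
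\end{proof}

\section{Existence of solutions}\label{sc:upper}

\subsection{Unconstrained minmax}

We start with smooth objectives. We assume that the cost is bounded below when the maximizer plays zero, and that it is low when the maximizer plays far from zero.

\begin{theorem}[Existence and upper bound for unconstrained minmax]\label{th:smooth}
Let $n_x,n_y\ge1$, let $0<\epsilon\le1\le L$ be rational, and let $R\ge2$ be an integer. Let $\Phi:\R^n\to\R$ have an $L$-Lipschitz Hessian of norm at most $L$. Suppose that $\Phi$ and its first two derivatives can be evaluated in time polynomial in the input length and the number of digits requested. Put $\Gamma=\{(0,y):\norm{y}_\infty=R\}$, and assume that
\[
\Phi(x,0)\ge0\ \text{ for all }x,\qquad \Phi(z)\le-1\ \text{ whenever }\dist(z,\Gamma)\le1 .
\]
Then there is a point at which $\norm{\nabla\Phi}\le\epsilon$ and $\nabla^2\Phi$ has at most $n_x$ eigenvalues above $\epsilon$ and at most $n_y$ eigenvalues below $-\epsilon$. Moreover, there are a recursion and an Inspector that outputs such a point or a fault.
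\end{theorem}

Call such a point a \emph{solution}, and write $k=n_y$. The idea is that, in the absence of solutions, a $k$-dimensional surface spanning $\Gamma$ can be pushed into the region $\Phi<0$, although it has to meet the subspace $y=0$. We split the deformation into exponentially many elementary steps, each of which the Inspector can check directly.

\begin{proof}[Proof of Theorem \ref{th:smooth}]
We use two small lengths $s$ and $\delta$ and a fine grid $\mathcal G$ in a large cube. The lengths and the spacing of the grid are chosen last, in this order. A quantity is \emph{negligible} if these choices make it smaller than any prescribed $1/K$.

\medskip\noindent\emph{Chains.}
A $j$-simplex is a set of $j+1$ points of $\mathcal G$. A chain is a sum of simplices modulo 2, and $\partial$ maps a simplex to the sum of its facets. We use two kinds of \emph{steps}. A \emph{vertex map} applies a function $\mathcal G\to\mathcal G$ to all vertices. The \emph{bisection} of a pair $\{p,q\}$ at $m$ maps a simplex that contains the pair to the sum of the two simplices obtained by replacing $p$ or $q$ by $m$, and it fixes the other simplices. In both cases a term with a repeated vertex counts as zero. Both kinds of steps commute with $\partial$. The \emph{descendants} of a simplex are obtained by choosing one term of its image at each successive step.

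A \emph{subdivision} bisects all pairs at distance greater than $\delta$, from the longest to the shortest, at the grid point nearest to the midpoint. We index its steps by triples (squared length, $p$, $q$), where a triple that does not match is an identity step. Bisecting a longest edge of a simplex, of length $\ell>\delta$, creates only edges of length at most $\frac{\sqrt3}{2}\ell+\frac{\delta}{100}\le0.9\,\ell$. Hence only longest edges are bisected, and all final descendants have diameter at most $\delta$. Also, $(k+1)^2$ bisections reduce the diameter by a factor $0.9$, so a line of descendants changes only polynomially many times. If the grid is fine enough, the descendants therefore stay within distance $\delta$ of the convex hull of the original simplex.

Recall that the Freudenthal triangulation of a cubic lattice consists of the simplices traced by starting at a lattice point and increasing each coordinate once. Let $Z$ be the sum of the $k$-simplices of such a triangulation of $\{0\}\times[-R,R]^k$, with vertices in $\mathcal G$, a vertex at the origin and diameters at most $\delta$. The chain $\Sigma=\partial Z$ lies in $\Gamma$. Label each point by the first $i$ with $y_i>0$, or by $0$ if there is none. Let $\omega$ be the linear functional that is $1$ on the $(k-1)$-simplices with labels $1,\dots,k$ and $0$ on the others. As in Sperner's lemma, $\omega\partial\sigma=1$ exactly when $\sigma$ has all the labels $0,\dots,k$. Exactly one simplex of $Z$ is fully labeled: it starts at the origin and increases $y_k,\dots,y_1$ in this order.

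\medskip\noindent\emph{Stages.}
Let $r=\epsilon/(100L)$, and let $B_j(a)$ be the closed ball of radius $jr$ around $a$. The points of the lattice $\frac{r}{2n}\Z^n$ are called \emph{centers}. Products of cubic B-splines give a $C^2$ partition of unity $(\chi_a)$, indexed by the centers, with $\chi_a$ supported in $B_1(a)$. Choose $\gamma\le\epsilon r^2/8$, with $1/\gamma$ an even integer, so small that every partial sum of $\sum_a\gamma\chi_a$ has gradient and Hessian of norm at most $\epsilon/10$. Split the centers into residue classes modulo $50n$. Centers in the same class are at least $25r$ apart.

Let $c_0$ be an integer with $\Phi\le c_0-1$ on $\{0\}\times[-R,R]^k$. Let $C_0,C_1,\dots$ run cyclically through the classes, and define
\[
g_0=\Phi-c_0,\qquad g_{i+1}=g_i+\gamma\sum_{a\in C_i}\chi_a .
\]
A full cycle adds the constant $\gamma$. We stop at the index $J$ that completes $(c_0+\frac12)/\gamma$ cycles, so $g_i\le g_J=\Phi+\frac12$ for all $i\le J$. Put $\eta=1/(4J)$, and let $\hat g_i$ be a polynomial time approximation of $g_i$ with error at most $\eta/4$. A $k$-simplex is \emph{$i$-admissible} if its diameter is at most $\delta$ and its vertices satisfy
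\[
\hat g_i(z)\le i\eta\quad\text{and}\quad\norm{z}\le nR+i .
\]
We take the cube of $\mathcal G$ to contain the ball of radius $nR+J+1$. The simplices of $Z$ are $0$-admissible. A $J$-admissible simplex has $\Phi\le-1/8$ at its vertices. It cannot be fully labeled, because a fully labeled simplex of diameter at most $\delta$ has a vertex with $\norm{y}_\infty\le\delta$.

\medskip\noindent\emph{Local moves.}
Stage $i$ consists of a first vertex map, a subdivision, a second vertex map and another subdivision. Call $a\in C_i$ \emph{active} if $\dist(a,\Gamma)>1/2$. Both vertex maps are the identity outside the balls $B_5(a)$ of the active centers, so every step fixes the simplices of $\Sigma$.

At an active center $a$ we evaluate the derivatives of $\Phi$ accurately. This may certify that $a$ is a solution, in which case we do nothing near $a$. Otherwise it gives a slope above $\epsilon/2$, or $n_x+1$ eigenvalues above $\epsilon/2$, or $k+1$ eigenvalues below $-\epsilon/2$. By the choice of $r$ and $\gamma$, we can then compute one of the following, valid throughout $B_{10}(a)$:
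\begin{enumerate}
\item[(A)] a unit vector $e$ with $e'\nabla g_i\ge\epsilon/4$;
\item[(B)] a subspace $W$ of dimension $n_x+1$ on which $\nabla^2g_i\succeq(\epsilon/4)I$;
\item[(C)] a subspace $W$ of dimension $k+1$ on which $\nabla^2g_i\preceq-(\epsilon/4)I$.
\end{enumerate}
In cases (B) and (C), use orthonormal coordinates $(u,w)\in W^\perp\times W$ with origin $a$. For $\norm u\le6r$, let $w^*(u)$ be the minimizer in case (B), and the maximizer in case (C), of $g_i(u,\cdot)$ on $\norm w\le5r$. By strong convexity or concavity, $w^*$ is $(8L/\epsilon)$-Lipschitz, and the ellipsoid method computes it to any accuracy. Put $v(z)=w-w^*(u)$. Let $\kappa$ be a Lipschitz cutoff with values in $[0,1]$ that is $1$ on $B_3(a)$ and $0$ outside $B_4(a)$. In the three cases, respectively, define
\[
\psi(z)=z-r\kappa(z)e,\qquad \psi(z)=z-\kappa(z)v(z),\qquad \psi(z)=z+r\kappa(z)\frac{v(z)}{\norm{v(z)}} .
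\]
Wherever $\psi$ is defined, we have
\begin{equation}\label{eq:descent}
g_i(\psi(z))\le g_i(z)-\frac\epsilon8\norm{\psi(z)-z}^2 .
\end{equation}
This is immediate in case (A). In the other two cases, restrict $g_i$ to the ray from $(u,w^*(u))$ through $z$. Its initial slope is nonnegative in case (B) and nonpositive in case (C), and integrating the curvature bound twice gives \eqref{eq:descent}.

We also need a rounding map $\rho$ on $\R^m$, for $m\le n$. Take the Freudenthal triangulation of spacing $s$, translated so that the origin is the barycenter of an $m$-simplex. The origin is then at distance at least $s/(2n+2)$ from all faces of lower dimension. Let $\rho$ send each point to a vertex whose barycentric coordinate at that point is at least $1/(2n+2)$. Barycentric coordinates are $(2/s)$-Lipschitz. Therefore $\rho$ maps any set of diameter less than $s/(4n+4)$ into the vertices of a single simplex.

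The vertex maps are as follows, with their values rounded to $\mathcal G$.
\begin{itemize}
\item In case (A), the first map is the identity and the second is $\psi$.
\item In case (B), the first map is the identity. The second is $z\mapsto(\rho(u),w^*(\rho(u)))$ on $B_3(a)$ and $\psi$ elsewhere, so it differs negligibly from $\psi$. Since $u\in\R^{k-1}$, a $k$-simplex in $B_3(a)$ of diameter at most $\delta$ is mapped to at most $k$ points. Its image is therefore zero.
\item In case (C), the first map is $z\mapsto(u,w^*(u)+\rho(v(z)))$ on $B_5(a)$, which moves points negligibly. For a $k$-simplex in $B_5(a)$ of diameter at most $\delta$, the values of $\rho(v)$ span a face of dimension at most $k$ in $\R^{k+1}$. After the subdivision, its descendants therefore satisfy $\norm v\ge s/(4n+4)$. The second map is $\psi$ at the points that satisfy this bound and the identity outside $B_4(a)$. Its other values do not matter, since the descendants of a small simplex not contained in $B_5(a)$ avoid $B_4(a)$.
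\end{itemize}

\medskip\noindent\emph{A stage preserves admissibility.}
Let $\sigma$ be $i$-admissible. At most one active center $a$ is within distance $10r$ of it, and we assume that this center has not been certified as a solution. Let $\sigma_1$ be a descendant of $\sigma$ after the first subdivision, and let $\sigma_2$ be a descendant of $\sigma_1$ at the end of the stage. We claim that $\sigma_2$ is $(i+1)$-admissible.

Pick a vertex $z$ of $\sigma_1$. In case (B) pick it outside $B_3(a)$, which is possible because the image of $\sigma_1$ is not zero. The point $z$ is negligibly close to $\sigma$. Since $\delta$ is chosen after $s$, the set $\psi(\sigma_1)$ has negligible diameter. So every vertex $\bar z$ of $\sigma_2$ is negligibly close to $\psi(z)$. There are three possibilities.
\begin{itemize}
\item If $\bar z$ lies in none of the balls $B_1$ of the class $C_i$, then $g_{i+1}(\bar z)=g_i(\bar z)$. By \eqref{eq:descent}, this exceeds $g_i(z)$ by at most a negligible amount.
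\item If $\bar z\in B_1(a)$ with $a$ active, then $\norm{\psi(z)-z}\ge r$. Indeed, either $z\notin B_3(a)$, or we are in case (A) or (C) with $\kappa(z)=1$. The decrease in \eqref{eq:descent} is then at least $\gamma$, and again $g_{i+1}(\bar z)$ exceeds $g_i(z)$ by at most a negligible amount.
\item If $\bar z$ lies in the ball $B_1$ of an inactive center, then $g_{i+1}(\bar z)\le\Phi(\bar z)+\frac12\le-\frac12$.
\end{itemize}
In each case $\hat g_{i+1}(\bar z)\le(i+1)\eta$. A stage moves points by less than $1$, so the claim follows.

\medskip\noindent\emph{The Inspector.}
Call a simplex \emph{valid} at the start of stage $i$ if it is $i$-admissible, and valid at the final time if it is $J$-admissible. At a time inside stage $i$, call it valid if it descends from an $i$-admissible simplex. The list of changes along the line of descendants is a certificate that can be checked in polynomial time. The recursion includes a validity bit for each simplex and time, defined as a disjunction over certificates.

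Pad the number of steps to a power of two with identity steps. For each dyadic interval $I$ of steps, the recursion also includes the entries of the matrices $M_I$ of the composite map in dimensions $k$ and $k-1$. For a single step these entries are constants. Otherwise $M_I=M_{I_2}M_{I_1}$, where $I_1$ and $I_2$ are the halves of $I$. By Lemma \ref{lm:sums} in the appendix, the Inspector can manipulate such sums as if the table were correct, or else it finds a fault. A \emph{defect} of $I$ is one of the following:
\begin{enumerate}
\item[1.] an entry in which $\partial M_I$ and $M_I\partial$ differ;
\item[2.] a simplex $\tau$ of $\Sigma$ and an entry in which $M_I\tau$ and $\tau$ differ;
\item[3.] a nonzero entry of $M_I$ leading from a simplex that is valid before $I$ to one that is not valid after $I$.
\end{enumerate}
Let $M$ belong to the full interval. The table must violate one of the equalities
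\[
1=\omega\partial Z=\omega\Sigma=\omega M\Sigma=\omega M\partial Z=\omega\partial MZ=0 .
\]
The first, second and fourth involve explicit sums with few nonzero terms, so their failure gives a fault. The failure of the third, fifth or sixth gives a defect of the second, first or third kind, respectively.

A defect of $I$ gives a defect of the same kind in $I_1$ or $I_2$. For the first kind, compare $\partial M_{I_2}M_{I_1}$, $M_{I_2}\partial M_{I_1}$ and $M_{I_2}M_{I_1}\partial$. For the second, compare $M_{I_2}M_{I_1}\tau$, $M_{I_2}\tau$ and $\tau$. For the third, find an intermediate simplex and query its validity bit. After polynomially many rounds the Inspector has a defect of a single step, and it can evaluate that step itself. A defect of the first two kinds now gives a fault. For the third kind, the Inspector extracts a certificate for the valid simplex and extends it by one step. This gives a fault, unless the step ends a stage and the claim above does not apply. In that case the nearby center is a solution.

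Finally, running the Inspector on the table without faults shows that a solution exists.
\end{proof}

\subsection{Constrained minmax}

We replace the bounds by penalties, and then round the approximate solution to an exact one. The rounding uses the following standard consequence of Farkas' lemma and Hoffman's bound \cite[Chapter 10]{Sch}.

\begin{lemma}[Rounding]\label{lm:round}
For each rational system of linear inequalities there is a $K$, with a number of bits polynomial in the length of the system, with the following property. If a point violates each inequality by at most $\tau\le1/K$, then the system has a solution within distance $K\tau$ of that point.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main} i)]
We may assume that $n_x,n_y\ge1$, by adding a variable with objective $(x_0-\frac12)^2$ or $-(y_0-\frac12)^2$. For a large $\Lambda$, let $\varphi$ vanish on $[0,1]$ and satisfy $\varphi''(t)=\min\{\Lambda,\Lambda^3\dist(t,[0,1])\}$. Put
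\[
\Phi(z)=f(z)+\sum_i\varphi(x_i)-\sum_j\varphi(y_j).
\]
Then $\Phi(\cdot,0)$ is bounded below, and $\Phi$ decreases quadratically in $\norm y$, uniformly for $\norm x\le1$. After we add a constant and choose $R$ large enough, Theorem \ref{th:smooth} applies with $\epsilon=1/\Lambda$. It remains to turn its output $z$ into a solution of \IQP{} in polynomial time.

The slope of $\varphi$ has magnitude at least $\Lambda\dist(t,[0,1])-1/\Lambda$, so $z$ is within distance $K/\Lambda$ of the box. Split the variables into the sets $U$, $V$ and $A$ on which $\varphi''$ is zero, strictly between $0$ and $\Lambda$, and equal to $\Lambda$, respectively. Up to errors of $K/\Lambda$, the partial derivatives of $f$ vanish on $U\cup V$, and the variables of $V\cup A$ are at their nearest bounds with the signs required by the KKT conditions. By Lemma \ref{lm:round}, a feasible point satisfies these linear conditions exactly, and linear programming finds one. It is an equilibrium point, and every $S$ with $U\subseteq S\subseteq U\cup V$ is allowed in the inertia test.

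Define $\alpha(S)=n_-(H_S)-|S_y|$ and $\beta(S)=n_+(H_S)-|S_x|$, so that $\alpha+\beta\le0$. We claim that $\alpha(S)\le0$ for $S=U\cup V_y$. The nonzero eigenvalues of all principal submatrices of $H$ have magnitude at least some $\mu=1/K$. If the claim failed, we would have $H\preceq-\mu I$ on a subspace of $\R^S$ of dimension $|S_y|+1$. The penalties add nonpositive curvature on $S$ and curvature $-\Lambda$ on $A_y$. So $\nabla^2\Phi\preceq-(\mu/2)I$ would hold on the sum of that subspace and $\R^{A_y}$, which has dimension $n_y+1$. This contradicts the choice of $z$.

Symmetrically, $\beta(U\cup V_x)\le0$. If also $\alpha(U\cup V_x)\le0$, we are done. Otherwise, pass from $U\cup V_y$ to $U\cup V_x$ by adding or removing one variable at a time. By interlacing, $\alpha$ changes by at most one at each step. Some intermediate set therefore has $\alpha=0$, and hence $\beta\le0$.
\end{proof}

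\section{Construction of hard instances}\label{sc:lower}

Fix a problem in FREGE and an instance of it. We encode the instance successively in a complete graph, a five-dimensional grid, a piecewise affine function and a quadratic program.

\subsection{Schedules}

\begin{definition}[Schedule]
A \emph{schedule} on a graph of exponential size consists of the following data, all computable in polynomial time.
\begin{itemize}
\item A spanning forest with two roots, given by a parent function and a nonnegative integer \emph{height} that is smaller at the parent than at the child.
\item An integer \emph{time} for each edge, which is zero on the forest and positive elsewhere.
\item For each edge outside the forest, either a \emph{detour} or the mark \emph{exposed}. A detour is a simple path between the ends of the edge that uses only edges of smaller time.
\end{itemize}
In a grid, a detour is given as a bounded number of straight segments. The schedule is \emph{faithful} if a solution of the instance can be computed in polynomial time from any exposed edge.
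\end{definition}

An earliest edge joining the two trees cannot have a detour, so an exposed edge always exists. The next result shows that this principle captures the whole class.

\begin{proposition}[Schedule on a complete graph]\label{pr:complete}
There is a faithful schedule on a complete graph in which every detour has at most three edges.
\end{proposition}

\begin{proof}
By Lemma \ref{lm:trees} in the appendix, we may assume that the recursion is a disjoint union of complete binary trees. Number their nodes $1,\dots,T$ in post-order, one tree after another. Assume that the Inspector always makes exactly $m$ queries, and that it queries the nodes involved in a fault before reporting it.

For $0\le j<2^m$, let $Q_j$ be the sequence of nodes queried when the answers are the binary digits of $j$, starting from the most significant. For an assignment $\alpha$ defined on $Q_j$, put $\phi_j(\alpha)=1$ if the values of $\alpha$ along $Q_j$ form a number smaller than $j$, and $\phi_j(\alpha)=0$ otherwise. Let $Q_{2^m}$ be empty and $\phi_{2^m}=1$. Suppose that the answers in the actual run on a table $\alpha$ form the number $j^*$. This run follows $Q_j$ up to and including the first digit in which $j^*$ and $j$ differ. Therefore
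\begin{equation}\label{eq:threshold}
\phi_j(\alpha)=1\iff j^*<j .
\end{equation}

A \emph{state} is a triple $(j,t,\alpha)$ with $0\le j\le2^m$ and $0\le t\le T$. Here $\alpha$ assigns arbitrary bits to the nodes $v\le t$ that either belong to $Q_j$ or are children of a node greater than $t$. There are polynomially many such nodes. The vertices of our graph are the strings of a suitable length. They encode the states and two roots $o_0$ and $o_1$, and unused strings have parent $o_0$. For $t<T$, the parent of $(j,t,\alpha)$ is the state $(j,t+1,\bar\alpha)$ obtained by evaluating node $t+1$ from $\alpha$ by its rule and forgetting the bits that are no longer required. The parent of $(j,T,\alpha)$ is $o_{\phi_j(\alpha)}$. The height of a state is $T+1-t$.

Two states $(j,t,\alpha)$ and $(j+1,t,\beta)$ are \emph{compatible} if $\alpha$ and $\beta$ agree where both are defined and their union exhibits no fault. If $t<T$, the parents of compatible states are compatible. Indeed, node $t+1$ receives the same value in both, and it is the only node at which a new fault could appear. We now list the pairs outside the forest in order of time. A pair that is listed several times keeps its first entry.
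\begin{enumerate}
\item For $t=T,\dots,0$, list the compatible pairs with this $t$, the pairs $\{(0,t,\alpha),o_0\}$ and the pairs $\{(2^m,t,\alpha),o_1\}$. Replacing each state in such a pair by its parent gives a single vertex or an earlier pair, and this provides the detour. The only exception is a compatible pair with $t=T$ and different parents, which we mark as exposed.
\item For $j=1,\dots,2^m$, list $\{(j,0,\emptyset),o_0\}$, with a detour through $(j-1,0,\emptyset)$. Then list $\{o_1,o_0\}$, with a detour through $(2^m,0,\emptyset)$.
\item List the remaining pairs $\{v,o_0\}$ by increasing height, with a detour through the parent of $v$.
\item List all other pairs, with a detour through $o_0$.
\end{enumerate}
Given an exposed pair, extend $\alpha\cup\beta$ arbitrarily to a table. Since $\phi_j\ne\phi_{j+1}$ on this table, \eqref{eq:threshold} gives $j^*=j$. The run of the Inspector thus queries only $Q_j$, where there is no fault. So it outputs a solution.
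\end{proof}

\subsection{A discrete Morse function}

We next move to a grid and make every detour local.

\begin{proposition}[Schedule on a grid]\label{pr:grid}
There is a faithful schedule on a five-dimensional grid in which every detour consists of three sides of a unit square and every exposed edge is parallel to the fifth axis. The two \emph{outer layers}, in which the fifth coordinate is extreme, contain the roots. Each outer layer contains the parents of its vertices and the detours of its edges.
\end{proposition}

\begin{proof}
Let the vertices in Proposition \ref{pr:complete} be $1,\dots,\nu$. We first build a schedule on the grid $X=\{1,\dots,\nu\}^2\times\{0,1\}$. The \emph{cross} of $v$ is the tree formed by the lines $(v,\cdot,0)$ and $(\cdot,v,1)$ and the edge that joins them at $(v,v)$. The crosses partition the vertices of $X$, and every edge outside them joins two different crosses. Represent a pair $u<v$ by the edge from $(u,v,0)$ to $(u,v,1)$. The forest of $X$ consists of the crosses and the representatives of the old forest edges. Heights are ordered first by the old height and then by the distance, inside the cross, to the edge toward the parent. We again call the roots $o_0$ and $o_1$. The other representatives inherit their times and their marks or detours, with the detours routed through the crosses. Each remaining edge comes last, with a detour through the representative of the two crosses that it joins.

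Encode the edges of $X$ outside the forest by distinct numbers in $\{1,\dots,P\}$. Let $a_i$ be an end of the edge with code $i$, or any vertex if there is no such edge, and let $a_0=o_1$. The final grid is $X\times\{0,\dots,P\}\times\{0,1,2,3\}$, and the last coordinate is the layer. We call $X\times\{i\}\times\{2\}$ \emph{page} $i$. The edge from $(v,i,1)$ to $(v,i,2)$ is the \emph{rung} of $v$ on that page.

In any box of a grid, the \emph{standard tree} toward a point moves the first coordinate that differs from that point one unit closer. The other edges of the box can be listed by the distance from their far end to the point. Indeed, such an edge spans a square with the tree edge at its far end, and the other three sides are two tree edges and a closer edge.

The forest is as follows. Layers $0$ and $3$ carry standard trees toward a corner, and these two corners are the roots. Page $i$ carries the standard tree toward $(a_i,i,2)$. That vertex has parent $(a_i,i,1)$ if $i\ge1$, and parent $(o_1,0,3)$ if $i=0$. In layer $1$, the parent of $(v,i,1)$ is $(v,i-1,1)$ if $i\ge1$. For $i=0$ we follow the forest of $X$, and we give $(o_0,0,1)$ the parent $(o_0,0,0)$ and $(o_1,0,1)$ the parent $(o_1,0,2)$. Heights increase through the outer layers, page $0$, layer $1$ and the other pages, in this order.

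We list the other edges in the following order. Each edge that is not exposed closes a unit square with three earlier edges.
\begin{enumerate}
\item List the edges inside layer $0$, inside layer $3$ and inside each page.
\item For each forest edge $e$ of $X$, list its copies $(e,i,1)$ by increasing $i$.
\item Treat the other edges $e$ of $X$ in order of time, and let $i$ be the code of $e$. If $e$ has a detour, list the rungs of page $i$ along it, starting from the forest rung at $a_i$. Each closes a square with the previous rung, an edge of the page and an earlier edge of layer $1$. If $e$ is exposed, list only the rung at its other end, and mark that rung as exposed. In both cases, next list $(e,i,1)$, using the two rungs and the copy of $e$ on the page. Then list the other copies $(e,l,1)$ by increasing $|l-i|$.
\item List the remaining rungs of each page by their distance from $a_i$, and then the edges between consecutive pages.
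\item List the edges between layers $0$ and $1$, and those between layers $2$ and $3$, by their distance from the forest edge that joins these layers.
\end{enumerate}
The position of an edge in this list is a tuple of integers that is computable in polynomial time, and we encode it as a single integer. The stated properties hold by construction.
\end{proof}

We now regard the grid as a cubical complex. Match each vertex other than the roots with the edge to its parent, and match each edge that has a detour with the corresponding square. A square is used at most once, since it determines its latest edge. The unmatched cells are the roots, the exposed edges and cells of dimension at least two. No cell of an outer layer is matched with a cell outside that layer.

Assign ranks to the cells as follows. A vertex has its height. An edge outside the forest has its time plus a constant that exceeds all heights. The larger cell of a matched pair has the rank of the smaller one. Every other cell has its dimension plus a constant that exceeds all previous ranks. Each cell then has a greater rank than each of its facets, except the one it is matched with. Let $h$ be $33$ times the rank, minus $1$ on the larger cell of each matched pair. This is a discrete Morse function in the sense of \cite{For}.

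Identify each cell with twice its barycenter. The cells become the integer points $c$ of a box $\Omega_0\subset\R^5$, and $c_j$ is odd exactly when the cell extends in direction $j$. Extend $h$ to $\Z^5$ by
\[
h(c)=h(\bar c)+32\sum_{j\le4}|c_j-\bar c_j|-32\,|c_5-\bar c_5| ,
\]
where $\bar c$ is the projection of $c$ on $\Omega_0$. A \emph{segment} joins two adjacent integer points $c$ and $c+e_j$, and its \emph{increment} is $h(c+e_j)-h(c)$. Give the segment a \emph{preferred sign} that depends only on $j$ and $c_j$. Within the range of $\Omega_0$, this is the sign for which $h$ increases toward the odd coordinate. Outside that range, it is the sign given by the extension. We record three properties.
\begin{enumerate}
\item[H1:] Each increment, multiplied by its preferred sign, is either at least $32$ or equal to $-1$. In the second case we call the segment \emph{reversed}.
\item[H2:] Each point of $\Omega_0\cap\Z^5$ lies on at most one reversed segment, namely the one to its matched cell.
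\item[H3:] Suppose that, in each of the five directions, the two segments at $c\in\Omega_0\cap\Z^5$ have increments of opposite signs. Then $c$ is an exposed edge or a cell of dimension at least two. Moreover, $h$ has a local maximum at $c$ along the directions with $c_j$ odd, and a local minimum along the others.
\end{enumerate}
To see H3, note that in an outer layer the two increments in direction $5$ have the same sign. At any other cell the two preferred signs are opposite in every direction, so a reversed segment would make two increments agree in sign.

\subsection{A piecewise affine objective}

A \emph{network} is a sequence of gates $p_i=[a_i]_+$, for $i=1,\dots,N$, together with an affine output $o(z,p)$. Each input $a_i$ is an affine function of $z\in\R^5$ and $p_1,\dots,p_{i-1}$. A gate is \emph{at a kink} if $a_i=0$. A \emph{formal gradient} at $z$ is the result of the chain rule when each gate is given a slope: $1$ if $a_i>0$, $0$ if $a_i<0$, and any number in $[0,1]$ at a kink. The quadratic program will see all formal gradients, including those created by kinks that cancel in the output, so we must control all of them.

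\begin{proposition}[Network with prescribed critical points]\label{pr:net}
Let $\Omega$ be $\Omega_0$ enlarged by $1/2$ on every side. One can construct in polynomial time a network $F$ on $\Omega$ with the following properties.
\begin{enumerate}
\item[i)] On a face of $\Omega$ perpendicular to axis $j$, the outward component of every formal gradient is positive if $j\le4$ and negative if $j=5$.
\item[ii)] If zero is a formal gradient at a point, then that point is an integer point $c$, and $c$ is an exposed edge or a cell of dimension at least two.
\item[iii)] At such a point exactly five gates are at a kink, one for each coordinate $j$. The input of this gate is $2(z_j-c_j)$ near $c$. The gate feeds only the output, with a negative coefficient if $c_j$ is odd and a positive one if $c_j$ is even. Its slope in any zero formal gradient lies strictly between $0$ and $1$.
\end{enumerate}
\end{proposition}

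We interpolate $h$ by a smooth function that is stationary at all integer points, and we approximate this function by tangent planes. On its own, the approximation could have critical points of any index near the integer points. A small correction that records the signs of the increments removes them.

\begin{proof}[Proof of Proposition \ref{pr:net}]
\emph{Interpolation.} Let $\chi(t)=1-3t^2+2|t|^3$ for $|t|\le1$ and $\chi(t)=0$ otherwise, and put
\[
G(z)=\sum_{c\in\Z^5}h(c)\prod_{j=1}^5\chi(z_j-c_j).
\]
The gradient of $G$ is $L$-Lipschitz for an integer $L$ with polynomially many bits. Let $\Delta$ bound the magnitudes of the increments, and put $\delta=1/(7\Delta)$. Write $z\in\Omega$ as $c+t$ with $c\in\Omega_0\cap\Z^5$ and $\norm t_\infty\le1/2$. Then
\[
\frac{\partial G}{\partial z_j}(z)=6|t_j|(1-|t_j|)\,E_j ,
\]
where $E_j$ is a convex combination of the increments of the $16$ segments in direction $j$ of a unit cube containing $z$. Let $D_j$ be the increment of the one that contains $c$. Its weight is $\prod_{l\ne j}\chi(t_l)\ge1/16$. We obtain two estimates.
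\begin{itemize}
\item If this segment is not reversed, then H1 gives $|E_j|\ge32/16-1=1$.
\item If $|t_l|<\delta$ for all $l\ne j$, then its weight is at least $1-12\delta^2$, and $|E_j-D_j|\le24\Delta\delta^2\le1/2$.
\end{itemize}
If two coordinates of $t$ have magnitude at least $\delta$, then by H2 the first estimate applies to one of them. If exactly one does, the second estimate applies to it. Therefore
\begin{equation}\label{eq:far}
\norm t_\infty\ge\delta\quad\Longrightarrow\quad\norm{\nabla G(z)}\ge\tfrac32\delta .
\end{equation}
If $\norm t_\infty<\delta$, each $\partial G/\partial z_j$ is zero when $t_j=0$ and has the sign of $D_j$ otherwise. On the faces of $\Omega$, the outward derivative of $G$ is $48$ for $j\le4$ and $-48$ for $j=5$.

\medskip\noindent\emph{Correction.}
For each $c$, let $\sigma_j^-$ and $\sigma_j^+$ be the signs of the increments of the segments below and above $c$ in direction $j$. Apply Lemma \ref{lm:lookup} in the appendix to the unit cubes centered at the integer points. It gives networks that, for $\norm t_\infty<1/4$, have no gate at a kink and compute
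\[
\lambda_0=\sum_j\sigma_j^-t_j,\qquad
\lambda_j^{\pm}=\begin{cases}2t_j&\text{if }\sigma_j^+-\sigma_j^-=\pm2,\\-1&\text{otherwise.}\end{cases}
\]
Let $C=\lambda_0+\sum_j\big([\lambda_j^+]_+-[\lambda_j^-]_+\big)$. For $\norm t_\infty<1/4$, the slope of $C$ in direction $j$ is $\sigma_j^-$ when $t_j<0$ and $\sigma_j^+$ when $t_j>0$. Elsewhere we use only that all formal gradients of $C$ have norm at most some $K\ge1$. Put $\theta=\delta/(2K)$.

\medskip\noindent\emph{Tangent planes.}
Let $W$ be either $G+L\norm z^2$ or $L\norm z^2$. Its tangent plane $\ell_v$ at a point $v$ satisfies
\[
\tfrac12L\norm{z-v}^2\le W(z)-\ell_v(z)\le\tfrac32L\norm{z-v}^2 .
\]
Choose $s$ so that $1/s$ is an integer and $12Ls\le\theta/4$. Split $s\Z^5$ into its $5^5$ residue classes modulo $5s$. The cubes of side $5s$ centered at the points of one class tile the space. Apply Lemma \ref{lm:lookup} to this tiling, with margin $s/4$ and with the tangent plane at the center of each cube. Add distinct offsets in $[0,Ls^2/8)$ to the resulting $5^5$ networks, and take their maximum using $\max(a,b)=a+[b-a]_+$. At points of $s\Z^5$ the values of these tangent planes have a common denominator. We take the offsets smaller than its inverse, so that there are no ties at those points.

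The nearest point of $s\Z^5$ to $z$ is within distance $\sqrt5s/2$, so the network of its class has value at least $W(z)-\frac{15}{8}Ls^2$. A class whose nearest point is at distance at least $2s$ has value below $W(z)-2Ls^2+Ls^2/8$, so it does not attain the maximum. This covers every class for which $z$ lies within the margin. Each formal gradient of the maximum is therefore a convex combination of vectors $\nabla W(v)$ with $\norm{z-v}<2s$. It lies within $6Ls$ of $\nabla W(z)$.

Let $A$ be the difference of the networks for the two choices of $W$. Its formal gradients are within $\theta/4$ of $\nabla G$, and none of its gates is at a kink at an integer point.

\medskip\noindent\emph{The network.}
Let $F=A+\theta C$. Its formal gradients are within $\delta$ of $\nabla G$, which proves i). By \eqref{eq:far}, a zero formal gradient requires $\norm t_\infty<\delta$. Suppose that $t_j\ne0$ or $\sigma_j^-=\sigma_j^+$ for some $j$. Then $\theta C$ contributes $\pm\theta$ to component $j$, and $\partial G/\partial z_j$ is zero or has the same sign. So this component has magnitude at least $3\theta/4$. Hence $t=0$ and $\sigma_j^-\ne\sigma_j^+$ for all $j$, and H3 gives ii).

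By H3, the gate at a kink is $[\lambda_j^-]_+$ if $c_j$ is odd and $[\lambda_j^+]_+$ if $c_j$ is even. If its slope is $\vartheta$, then $\theta C$ contributes $\pm\theta(2\vartheta-1)$ to component $j$. So $|2\vartheta-1|\le1/4$, which proves iii).
\end{proof}

\subsection{The quadratic program}\label{sc:gadget}

In this subsection $z\in\Omega$ denotes the five inputs of the network $F$. Let $B-1$ bound the magnitudes of all its gate inputs on $\Omega$. Introduce two variables $p_i,q_i\in[0,B]$ for each gate, regard $a_i$ and $o$ as affine functions of $(z,p)$, and put $r_i=p_i-q_i-a_i$. Following \cite{FGHS}, take weights $M_i=M^{N+1-i}$ with $M$ large, and define
\begin{equation}\label{eq:hard}
f(z,p,q)=-o(z,p)-\frac12\sum_{i=1}^N M_i\big(r_i^2+2p_iq_i\big).
\end{equation}
The minimizer controls $x=z_5$, and the maximizer controls $y=(z_1,\dots,z_4,p,q)$.

\begin{proof}[Proof of Theorem \ref{th:main} ii)]
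Let $(z,p,q)$ be an equilibrium point of \eqref{eq:hard}. We first locate it, then identify its free variables, and finally compute its inertia.

\medskip\noindent\emph{Location.} Define
\[
\pi_i=-\frac{\partial o}{\partial p_i}+\sum_{l>i}M_lr_l\frac{\partial a_l}{\partial p_i}.
\]
Then
\begin{equation}\label{eq:partials}
\frac{\partial f}{\partial p_i}=\pi_i-M_i(p_i-a_i),\qquad \frac{\partial f}{\partial q_i}=-M_i(q_i+a_i).
\end{equation}
So the KKT conditions say that $p_i$ and $q_i$ are the projections on $[0,B]$ of $a_i+\pi_i/M_i$ and of $-a_i$. On the box we have $|\pi_i|/M_i\le K/M$. By induction on $i$, each $a_i$ is within $K/M$ of the exact input of gate $i$ at $z$. In particular, the upper bounds $B$ are inactive, and
\[
r_i=[a_i+\pi_i/M_i]_+-[a_i]_+=\vartheta_i\pi_i/M_i\qquad\text{for some }\vartheta_i\in[0,1].
\]
For a suitable $\tau=K/M$, we can take $\vartheta_i=1$ when the exact input exceeds $\tau$, and $\vartheta_i=0$ when it is below $-\tau$. Substituting $M_lr_l=\vartheta_l\pi_l$ gives
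\[
\pi_i=-\frac{\partial o}{\partial p_i}+\sum_{l>i}\vartheta_l\pi_l\frac{\partial a_l}{\partial p_i},\qquad
\nabla_zf=-\nabla_zo+\sum_l\vartheta_l\pi_l\nabla_za_l .
\]
These are the equations of the chain rule for $-F$ with slopes $\vartheta_i$.

Consider the polyhedron in $\Omega$ on which all exact gate inputs have the same weak signs as at $z$. These inputs are affine on it. Require in addition that the inputs of magnitude at most $\tau$ at $z$ vanish, and that the bounds active at $z$ remain active. By Lemma \ref{lm:round}, this system has a solution $c$ within distance $K\tau$ of $z$. Then $-\nabla_zf$ is a formal gradient of $F$ at $c$. By Proposition \ref{pr:net} i), an active bound of $\Omega$ would contradict the KKT conditions. Thus $\nabla_zf=0$, and $c$ is as described in Proposition \ref{pr:net} ii) and iii).

\medskip\noindent\emph{Free variables.}
Call the five gates that are at a kink at $c$ \emph{special}, and the others \emph{ordinary}. The inputs of the ordinary gates at $c$ have magnitude at least $1/K$. For such a gate and large $M$, the numbers $a_i$ and $a_i+\pi_i/M_i$ have the same strict sign. So exactly one of $p_i$ and $q_i$ is free, and by \eqref{eq:partials} the other has a nonzero partial derivative.

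For a special gate we have $\pi_i=-\partial o/\partial p_i\ne0$ and $0<\vartheta_i<1$. So $a_i$ and $a_i+\pi_i/M_i$ have strictly opposite signs. If the corresponding coordinate $c_j$ is odd, then $\pi_i>0$ and both $p_i$ and $q_i$ are free. If it is even, then $\pi_i<0$ and both variables are zero, with nonzero partial derivatives. We call the special gate odd or even accordingly. This proves strict complementarity, so the only set allowed in the inertia test is the set $S$ of free variables.

\medskip\noindent\emph{Inertia.}
From now on the symbols denote variations of the free variables. The quadratic form of $H_S$ is
\begin{equation}\label{eq:form}
-\sum_{i\text{ ordinary}}M_ir_i^2-\sum_{i\text{ even}}M_ia_i^2-\sum_{i\text{ odd}}M_i\big(r_i^2+2p_iq_i\big).
\end{equation}
There are $d$ odd gates, where $d$ is the dimension of the cell $c$. The expression contains $N+2d$ linear forms, and $|S|=5+(N-5)+2d$ is the same number. These forms are independent. Indeed, suppose that they all vanish. The ordinary gates then propagate the variation of $z$ by their true derivatives, so the input of the special gate of coordinate $j$ is $2z_j$. This input vanishes for all five special gates. Hence $z=0$, and then all the other variations vanish as well. Each product $p_iq_i$ has one positive and one negative square, so Sylvester's law gives
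\begin{equation}\label{eq:inertia}
\inertia(H_S)=(d,\,|S|-d,\,0).
\end{equation}
Since $|S_x|=1$, the point passes the inertia test exactly when $d=1$. In that case $c$ is an exposed edge. We recover it by rounding $z$, and it yields a solution of the original instance. This completes the reduction.

It remains to prove the stated equivalence. If $d\ge2$, then by \eqref{eq:inertia} the form is positive on some variation with $x=0$. So $y$ is not a local maximum of $f(x,\cdot)$, and the point is not a local minmax. If $d=1$, the odd gate $i$ belongs to $z_5=x$, because exposed edges are parallel to the fifth axis. On variations with $x=0$, its input is a linear function of the $r_l$ of earlier ordinary gates, so $a_i^2\le K\sum_{l<i,\ l\text{ ordinary}}r_l^2$. Moreover,
\[
r_i^2+2p_iq_i=(p_i-a_i)^2+(q_i+a_i)^2-a_i^2 .
\]
Since $M_l\ge MM_i$ for $l<i$, the form \eqref{eq:form} is negative definite on these variations once $M>K$. Thus \eqref{eq:sosc} holds, and the point is a local minmax.
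\end{proof}

\section{Conclusion}

Every box-constrained quadratic minmax problem has an equilibrium point that passes the inertia test, and finding one is complete for FREGE. Hardness persists with one minimizing variable, on instances in which these points are exactly the local minmax points. Unless standard search classes collapse, the local guarantees of \cite{CYH} therefore cannot be made global by a merit function or by path following, even for quadratic objectives.

Non-local guarantees of these kinds will have to exploit additional structure. A natural candidate is the banded Hessian that arises in predictive control, which our instances do not have. We also do not know whether the problem remains complete when the entries of $H$ and $b$ are integers of polynomial magnitude.

\appendix
\section{Auxiliary results on recursions and networks}

\begin{lemma}[Computing with an untrusted table]\label{lm:sums}
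Consider expressions formed from table entries and polynomial time computable bits by a bounded number of products and of sums modulo 2 over strings of polynomial length. The recursion can be extended with entries for these expressions so that the Inspector, unless it finds a fault, can do the following in polynomial time:
\begin{enumerate}
\item[i)] given two sums over the same range with different values, find an index at which their terms differ;
\item[ii)] confirm the value of a sum whose terms vanish outside a given list of polynomial length;
\item[iii)] confirm that reordering sums, or moving a factor into a sum, preserves the value.
\end{enumerate}
Likewise, it can find a true term of a disjunction that the table declares true, and it can turn a true term of a disjunction declared false into a fault.
\end{lemma}

\begin{proof}
Include an entry for every partial sum in which each index is restricted to the strings with a given prefix. Its rule splits the outermost unfinished range in two. This adds polynomially many levels. Statements i) and ii) and the statements on disjunctions follow by binary search.

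For iii), each expression should be additive when any one of its ranges is split. For the outermost range this is a rule. A failure for an inner range passes to one half of an outer range, and eventually becomes a fault. So if two arrangements of the same sum disagree, the Inspector can halve the ranges one at a time while keeping the disagreement. It ends with a single product, where a disagreement is a fault.
\end{proof}

\begin{lemma}[Unfolding a recursion]\label{lm:trees}
In Definition \ref{def:frege}, the recursion may be taken to be a disjoint union of complete binary trees of the same polynomial depth, with constants at the leaves.
\end{lemma}

\begin{proof}
Let $D$ bound the levels. For each string $q$, create a tree of depth $D$ whose root is labeled $q$. If the label of an internal node has a nonconstant rule, the node uses the same operation and its children are labeled by the two arguments. If the label has a constant rule, both children repeat the label and the operation is conjunction. The labels of the leaves have constant rules, which the leaves inherit.

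Run the original Inspector, answering each query $q$ with the bit at the root of its tree. Suppose that it reports a fault at $q$. Examining that root and its children gives a fault in the trees, or a node with a constant label and the wrong value, or two nodes with the same nonconstant label and different values. In the last case, their children again give one of these three outcomes, at a lower level. A node with a constant label and the wrong value is a fault or has a child with the wrong value. So a fault is reached after $O(D)$ queries.
\end{proof}

\begin{lemma}[Table lookup by a network]\label{lm:lookup}
Tile a box by congruent cubes with rational vertices, and let the rational margin $d>0$ be at most a quarter of their side. Suppose that an affine function $\ell_Q$ can be computed in polynomial time for each cube $Q$, and that all the coefficients have a common denominator with polynomially many bits. One can construct in polynomial time a network $\lambda$ with the following properties. If $z\in Q$ is at distance greater than $d$ from the boundary of $Q$, then $\lambda(z)=\ell_Q(z)$ and no gate is at a kink. At every other point, $\lambda(z)\le\ell_Q(z)$ for some cube $Q$ that contains $z$.
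\end{lemma}

\begin{proof}
We may assume that the number of cubes along each axis is a power of two, and that $0<z_j<K$ on the box. Let $\varsigma(a)=[a]_+-[a-1]_+$. We find the cube by binary search in each coordinate. Let $u$ be the difference between the coordinate and the current dividing point, which is affine in the previous bits. Compute
\[
\text{next bit}=\varsigma\big(\tfrac12+u/d\big),\qquad \text{alarm}=\varsigma(2+2u/d)+\varsigma(2-2u/d)-1 .
\]
The bit is exact if $|u|\ge d/2$. The alarm is always nonnegative, and it equals $1$ if $|u|\le d/2$. If $|u|>d$, the alarm is zero and none of these gates is at a kink. So either all bits are exact or some alarm equals $1$.

Next simulate a Boolean circuit for the numerators of the coefficients of $\ell_Q$, each written as a difference of nonnegative integers. A NAND gate is $\varsigma(5-3b_1-3b_2)$, and the product of a bit $b$ with $z_j$ is $[z_j-K(1-b)]_+$. Neither is at a kink when the bits are exact, and a weighted sum then gives $\ell_Q(z)$. Even when the bits are not exact they lie in $[0,1]$, so this sum has a bound with polynomially many bits. Subtracting a large enough multiple of the sum of the alarms gives $\lambda$.
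\end{proof}

\end{document}
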